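\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\QP}{Q_{\mathrm{PrO}}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\KGD}{\mathrm{KGD}_k}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bt}{\bm{\theta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Computing Predictively Oriented Posteriors via Variational Gradient Descent without Bounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational gradient descent (VGD) is a deterministic particle method for computing predictively oriented (PrO) posteriors.
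With $N$ particles and continuous time horizon $T$, its time-averaged squared kernel gradient discrepancy (KGD) is known to have expectation $O(1/T+1/N)$.
For the usual kernels that result needs a bounded Fisher score, which excludes even linear regression.
We prove the same bound, in a stronger exponential-moment form, from a one-sided bound on the Laplacian of the log-likelihood.
We then analyse the time-discretised algorithm for every positive, bounded, twice continuously differentiable likelihood.
For a class that includes linear, Poisson and one-hidden-layer network regression, $N$ iterations with a fixed step size give squared KGD of order $1/N$.
Finally, for analytic likelihoods, a Gaussian prior and the inverse multiquadric kernel, we show that KGD bounds the actual approximation error up to a logarithmic factor.
In linear regression with $d$ parameters, VGD therefore recovers the PrO predictive distribution to accuracy $O(N^{-1/2}\log^{d/2}N)$ in total variation.
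\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictively oriented (PrO) posterior $\QP$ is a distribution on the parameters of a model, chosen so that the resulting mixture predicts the data well \citep{mclatchie2025}.
\citet{source} detect model misspecification by comparing its predictive distribution with the Bayesian one.
The density of $\QP$ is defined only implicitly, and two kinds of particle method are used to approximate it:
\begin{enumerate}
\item \emph{Stochastic}: Sample from an $N$-particle Gibbs measure, by mean field Langevin dynamics or Markov chain Monte Carlo. The bias of this measure has been quantified \citep{mclatchie2026}.
\item \emph{Deterministic}: Move $N$ particles by variational gradient descent \citep[VGD;][]{wang2019,chazal2025}, which extends Stein variational gradient descent \citep[SVGD;][]{liu2016} to nonlinear losses.
\end{enumerate}
This paper concerns the second kind.
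The strongest guarantee that we know for VGD applied to the PrO posterior with logarithmic score is Theorem 2 of \citet{source}, which builds on \citet{banerjee2025} and \citet{chazal2025}.
It states that the empirical distribution $Q_N^t$ of the continuous-time particle system satisfies
\begin{align}
\frac1T\int_0^T \E[\KGD^2(Q_N^t)]\dd t = O\left(\frac1T+\frac1N\right), \label{eq:old}
\end{align}
where $\KGD$ is the kernel gradient discrepancy (KGD).

Three questions remain.
First, for translation-invariant kernels \eqref{eq:old} was proved only when the Fisher score is bounded.
This fails in two of the three regression tasks of that paper, whose Remark 4 asks for weaker assumptions.
Second, \eqref{eq:old} does not cover the time-discretised algorithm.
Discrete-time bounds exist for SVGD \citep{shi2023,banerjee2025,zliu2026}; the most recent assumes a globally Lipschitz score and uses $N^2$ iterations to reach squared discrepancy $O(1/N)$.
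Third, KGD is the norm of a gradient, so \eqref{eq:old} does not itself say that the particles approximate $\QP$.
The convergence control theory of \citet{chazal2025} explicitly leaves out the logarithmic score.

Our aim is \emph{a guarantee that applies to standard statistical models, to the algorithm that is run, and to the predictive distribution that is used}.
We make three contributions:
\begin{itemize}
\item \emph{Unbounded scores:} Theorem \ref{thm:cts} has weaker assumptions and a stronger conclusion than Theorem 2 of \citet{source}. The terms that previously required a bounded score add up to a variance, which has a favourable sign.
\item \emph{Arbitrary smooth models in discrete time:} Theorem \ref{thm:disc} covers the Euler scheme with no growth assumption on the model or the prior. Growth affects only the step size and the rate, and it is measured through the Hessian of the likelihood instead of the log-likelihood.
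\item \emph{Convergence to the PrO posterior:} Corollary \ref{cor:poly} gives almost sure weak convergence to $\QP$. For analytic models, Theorem \ref{thm:error} and Corollary \ref{cor:rate} replace KGD in \eqref{eq:old} by the error of the approximation itself, at the cost of a logarithmic factor.
\end{itemize}

\noindent Section \ref{sec:methods} states the results, Section \ref{sec:regression} applies them to regression, and Section \ref{sec:discuss} describes their limitations.
All proofs are in the Appendix.

\section{Methods}
\label{sec:methods}

Sections \ref{sec:pro} and \ref{sec:vgd} fix notation.
Continuous time is treated in Section \ref{sec:cts}, discrete time in Section \ref{sec:disc}, and the approximation error in Section \ref{sec:error}.

\subsection{The Predictively Oriented Posterior}
\label{sec:pro}

Write $Q(f):=\int f\dd Q$, and let $\|\cdot\|$ be the Euclidean or operator norm.
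The data $\{(x_i,y_i)\}_{i=1}^n$ are fixed, the parameter is $\theta\in\R^d$, and the prior $Q_0$ has density $q_0$.
Set
\[
p_0:=q_0,\qquad p_i(\theta):=p_\theta(y_i|x_i)\quad(1\le i\le n),\qquad s_i:=\nabla\log p_i\quad(0\le i\le n).
\]
With $\bar p_i:=\sup_\theta p_i(\theta)$, the PrO posterior $\QP$ minimises
\[
\cL(Q)+\KLD(Q\|Q_0),\qquad \cL(Q):=\sum_{i=1}^n\log\frac{\bar p_i}{Q(p_i)} ,
\]
where $\KLD$ is the Kullback--Leibler divergence.
The constants $\bar p_i$ only serve to make each summand non-negative.
The predictive distribution associated with $Q$ is $P_Q(\cdot|x):=\int P_\theta(\cdot|x)\dd Q(\theta)$.

For any distribution $Q$, let $\Pi_Q$ have density
\[
\pi_Q\propto q_0e^{U_Q},\qquad U_Q:=\sum_{i=1}^n\frac{p_i}{Q(p_i)} .
\]
This is the proximal Gibbs distribution of \citet{nitanda2022} and \citet{chizat2022}.
If $q_0$ is positive and $p_1,\dots,p_n$ are positive, bounded and continuous, then $\QP$ exists, is unique, and satisfies $\QP=\Pi_{\QP}$ \citep[Theorem 1 and Appendix A.2]{source}.

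\subsection{Variational Gradient Descent}
\label{sec:vgd}

Let $k$ be a symmetric positive semi-definite kernel with reproducing kernel Hilbert space $\cH_k$, and let $\|\cdot\|_k$ be the norm of $\cH_k$ or $\cH_k^d$.
Put $b_Q:=\nabla\log\pi_Q$ and $\cT_Qv:=b_Q\cdot v+\nabla\cdot v$.
For finitely supported $Q$, define
\[
v_Q:=\int\{k(\theta,\cdot)b_Q(\theta)+\nabla_1k(\theta,\cdot)\}\dd Q(\theta)\in\cH_k^d ,
\]
where the subscript indicates differentiation in the first argument.
The reproducing property gives
\begin{align}
Q(\cT_Qv)=\langle v_Q,v\rangle_k,\qquad \KGD(Q):=\sup_{\|v\|_k\le1}|Q(\cT_Qv)|=\|v_Q\|_k . \label{eq:kgd}
\end{align}
The particles $\theta_1^0,\dots,\theta_N^0$ are drawn independently from a density $\mu_0$.
With $Q_N^t:=\frac1N\sum_j\delta_{\theta_j^t}$, they follow either the differential equation
\begin{align}
\frac{\mathrm d\theta_j^t}{\mathrm dt}=v_{Q_N^t}(\theta_j^t) \label{eq:ode}
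\end{align}
or its Euler scheme with step size $\epsilon>0$, which is Algorithm 1 of \citet{source}:
\begin{align}
\theta_j^{t+1}=\theta_j^t+\epsilon\,v_{Q_N^t}(\theta_j^t). \label{eq:euler}
\end{align}

\paragraph{Standing Assumptions}
The functions $p_0,\dots,p_n$ are positive and $C^2$, and $p_1,\dots,p_n$ are bounded.
The kernel is $C^2$ on $\R^d\times\R^d$.
The density $\mu_0$ is bounded and has bounded support.
All of these were also assumed for \eqref{eq:old}.
They imply that
\[
C_0:=\sup_{\theta:\,\mu_0(\theta)>0}\left\{\log\frac{\mu_0(\theta)}{q_0(\theta)}+\sum_{i=1}^n\log\frac{\bar p_i}{p_i(\theta)}\right\}\in[0,\infty).
\]

\subsection{Consistency of VGD with Unbounded Scores}
\label{sec:cts}

Our first result is proved in Appendix \ref{app:cts}.

\begin{theorem}[Consistency under one-sided conditions]
\label{thm:cts}
Assume that, for some $\gamma\ge0$ and all $\theta$:
\begin{enumerate}
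\item[(i)] \emph{Kernel:} $k(\theta,\theta)$ grows at most quadratically, and $\Delta_1k(\theta,\theta)\ge-\gamma$.
\item[(ii)] \emph{Curvature:} $k(\theta,\theta)\Delta\log p_i(\theta)+\nabla_1k(\theta,\theta)\cdot s_i(\theta)\ge-\gamma$ for $i=0,\dots,n$.
\end{enumerate}
Then \eqref{eq:ode} almost surely has a solution for all $t\ge0$ and, for all $N\ge1$ and $T>0$,
\begin{align}
\frac1{NT}\log\E\left[\exp\left(N\int_0^T\KGD^2(Q_N^t)\dd t\right)\right]\le\frac{C_0}T+\frac{C_k}N,\qquad C_k:=(n+2)\gamma . \label{eq:new}
\end{align}
\end{theorem}

\noindent Jensen's inequality turns \eqref{eq:new} into \eqref{eq:old}.
Markov's inequality shows that, for $u>0$, the time average of $\KGD^2$ exceeds $(C_0+u)/T+C_k/N$ with probability at most $e^{-Nu}$.
For a translation-invariant kernel $\nabla_1k(\theta,\theta)=0$, so (ii) only asks that each $\Delta\log p_i$ be bounded below.

\begin{remark}[Comparison with the earlier assumptions]
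Theorem 2 of \citet{source} assumes that $\nabla_1k$ grows at most linearly and that $\Delta_1k(\theta,\theta)$ is bounded, which gives (i).
For $i=0$ it assumes that both terms in (ii) are bounded.
For $i\ge1$ it assumes that $k(\theta,\theta)\|s_i\|^2$, $k(\theta,\theta)\Delta p_i/p_i$ and $\|\nabla_1k(\theta,\theta)\|\|s_i\|$ are bounded, which gives (ii) because $\Delta\log p_i=\Delta p_i/p_i-\|s_i\|^2$.
Theorem \ref{thm:cts} therefore contains that result.
It also drops the growth condition that was placed on the score of the prior.
\end{remark}

\subsection{Consistency of the Time-Discretised Algorithm}
\label{sec:disc}

Condition (ii) still excludes some familiar models, such as Poisson regression.
However, in the PrO dynamics the score of an observation always appears multiplied by its likelihood.
This lets us work with derivatives of $p_i$, which are usually much better behaved than those of $\log p_i$.

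Choose $\alpha\ge0$ such that $\int e^{a\|\theta\|^\alpha}\dd Q_0(\theta)<\infty$ for some $a>0$.
The value $\alpha=0$ is always allowed, and $\alpha=2$ is allowed for a Gaussian prior.
Define
\[
H:=\|s_0\|+\|\nabla^2\log q_0\|+\sum_{i=1}^n\|\nabla^2p_i\|,\qquad M(r):=1+\sup_{\|\theta\|\le r}\frac{H(\theta)}{(1+\|\theta\|)^\alpha}.
\]
By continuity, $M(r)$ is always finite.
The next result is proved in Appendix \ref{app:disc}.

\begin{theorem}[Discrete-time VGD for arbitrary smooth models]
\label{thm:disc}
Let $k$ be translation-invariant.
There are constants $c,C_1>0$, independent of $N$, $T$ and $\epsilon$, such that if
\begin{align}
\epsilon\,\max\{1,T/N\}\;M\big(C_1(1+\sqrt{\epsilon T})\big)\le c, \label{eq:step}
\end{align}
then with probability at least $1-(T+1)e^{-N}$ the iterates \eqref{eq:euler} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\KGD^2(Q_N^t)\le\frac{2(C_0+3)}{\epsilon T},\qquad \max_{0\le t\le T}\cL(Q_N^t)\le C_0+3 .
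\]
\end{theorem}

\noindent Take $T=N$.
If $M$ is bounded, any sufficiently small fixed step size gives the rate $1/N$.
In general, \eqref{eq:step} holds for $\epsilon=S_N/N$ when $S_N\to\infty$ slowly enough.
The average squared KGD then tends to zero in probability for \emph{every} model and prior that meet the standing assumptions.

Since KGD is computable, one can return the iterate $\hat Q_N$ with the smallest KGD among $Q_N^0,\dots,Q_N^{N-1}$.
We say that $k$ has spectral density $\rho$ if $k(\theta,\vartheta)=\int e^{\mathrm i\omega\cdot(\theta-\vartheta)}\rho(\omega)\dd\omega$.

\begin{corollary}[Polynomial growth and convergence to $\QP$]
\label{cor:poly}
Let $k$ be translation-invariant, and let $H(\theta)/(1+\|\theta\|)^{\alpha+m}$ be bounded for some $m\ge0$.
Run \eqref{eq:euler} for $N$ steps with $\epsilon=\epsilon_0N^{-m/(m+2)}$, where $\epsilon_0>0$ is fixed and sufficiently small.
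Then, for a constant $C$ independent of $N$,
\[
\KGD^2(\hat Q_N)\le CN^{-2/(m+2)}
\]
with probability at least $1-(N+1)e^{-N}$.
If $k$ also has a spectral density that is bounded away from zero on compact sets, then almost surely $\hat Q_N\to\QP$ weakly.
\end{corollary}

\noindent The Gaussian and inverse multiquadric kernels both meet the last condition.

\subsection{Accuracy of the Approximation}
\label{sec:error}

To quantify convergence to $\QP$ we use analytic test functions, because predictive probabilities are often of this type.
Let $\cS:=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<1\}$.
Let $\cA$ consist of the functions $g:\R^d\to\R$ that have a bounded holomorphic extension to $\cS$, and put
\[
\|g\|_\cA:=\sup_{z\in\cS}|g(z)|,\qquad D(Q,Q'):=\sup_{\|g\|_\cA\le1}|Q(g)-Q'(g)| .
\]
Convergence in $D$ implies convergence of characteristic functions, and hence weak convergence.
Section \ref{sec:regression} shows that $D$ also controls predictive distributions in total variation.
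The following two results are proved in Appendix \ref{app:error}.

\begin{theorem}[KGD bounds the approximation error]
\label{thm:error}
Assume that:
\begin{enumerate}
\item[(i)] \emph{Kernel:} $k(\theta,\vartheta)=(1+\|\theta-\vartheta\|^2)^{-1/2}$.
\item[(ii)] \emph{Prior:} $Q_0=\mathcal N(0,\Sigma_0)$ with $\Sigma_0$ positive definite.
\item[(iii)] \emph{Likelihood:} $p_i\in\cA$ for $i=1,\dots,n$.
\end{enumerate}
Then for each $h>0$ there is a constant $C$ such that
\begin{align}
D(Q,\QP)\le C\left\{\eta+\log^{d/2}(e/\eta)\,\KGD(Q)\right\} \label{eq:error}
\end{align}
for all $\eta\in(0,1]$ and all finitely supported $Q$ with $\cL(Q)\le h$.
If $\theta\cdot s_i(\theta)$ is bounded above for $i=1,\dots,n$, then one constant $C$ serves for all finitely supported $Q$.
\end{theorem}

\noindent Other prior means and kernel length scales reduce to this case by translating and rescaling $\theta$, with the width of $\cS$ rescaled accordingly.

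\begin{corollary}[Rate of convergence to $\QP$]
\label{cor:rate}
Assume (i)--(iii) of Theorem \ref{thm:error}. The following hold with constants $C$ independent of $N$ and $T$.
\begin{enumerate}
\item[(a)] For each sufficiently small fixed $\epsilon$, with probability at least $1-(N+1)e^{-N}$ the iterates \eqref{eq:euler} satisfy
\[
\max\left\{\frac1N\sum_{t=0}^{N-1}D^2(Q_N^t,\QP),\;D^2(\hat Q_N,\QP)\right\}\le\frac{C\log^d(eN)}N .
\]
\item[(b)] If $\theta\cdot s_i(\theta)$ and $-\Delta\log p_i(\theta)$ are bounded above for $i=1,\dots,n$, then for all $N$ and $T$ the solution of \eqref{eq:ode} satisfies
\[
\frac1T\int_0^T\E[D^2(Q_N^t,\QP)]\dd t\le C\log^d(eN)\left(\frac1T+\frac1N\right).
\]
\end{enumerate}
\end{corollary}

\section{Application to Regression Models}
\label{sec:regression}

Consider the Gaussian regression model $P_\theta(\cdot|x)=\mathcal N(f_\theta(x),\Sigma)$, where $\theta\mapsto f_\theta(x)$ is $C^2$.
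For translation-invariant kernels, Proposition 1 of \citet{source} verifies the conditions of \eqref{eq:old} when $f_\theta(x_i)$, its gradient and its Laplacian are all bounded.
Our counterpart, proved in Appendix \ref{app:reg}, allows unbounded regression functions.

\begin{proposition}[Conditions for Gaussian regression]
\label{prop:reg}
Fix $i\in\{1,\dots,n\}$ and write $f(\theta):=f_\theta(x_i)$.
\begin{enumerate}
\item[(a)] If $f$ is affine, then $\theta\cdot s_i(\theta)$ and $-\Delta\log p_i(\theta)$ are bounded above.
\item[(b)] In general, $\|\nabla^2p_i\|\le C(\|\nabla f\|^2+\|\nabla^2f\|)$ for a constant $C$.
\item[(c)] If $f$ has a holomorphic extension to $\cS$ with bounded imaginary part, then $p_i\in\cA$ and there is a constant $C$ such that, for all $Q$ and $Q'$,
\[
\|P_Q(\cdot|x_i)-P_{Q'}(\cdot|x_i)\|_\TV\le C\,D(Q,Q').
\]
\end{enumerate}
\end{proposition}

\noindent In the following examples the prior is a centred Gaussian.

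\paragraph{Linear and Sigmoid Regression}
An affine $f$ satisfies (a) and (c).
The sigmoid $f(\theta)=(1+e^{-\theta x})^{-1}$ with $|x|\le1$ satisfies (c), since $\operatorname{Re}e^{-zx}>0$ on $\cS$.
For this model $\theta s_i(\theta)$ and $\Delta\log p_i$ are bounded, because $f$, $f'$, $f''$ and $\theta f'(\theta)$ are.
Thus, with the kernel of Theorem \ref{thm:error}, every result above applies to all three regression functions in the main simulation study of \citet{source}.
In particular, after $N$ iterations with a small fixed step size, with probability at least $1-(N+1)e^{-N}$,
\[
\max_{1\le i\le n}\big\|P_{\hat Q_N}(\cdot|x_i)-P_{\QP}(\cdot|x_i)\big\|_\TV\le\frac{C\log^{d/2}(eN)}{\sqrt N}.
\]
A maximum mean discrepancy with a bounded kernel is at most a constant times total variation.
The same order therefore bounds the change in the square root of their misspecification test statistic when $\QP$ is replaced by $\hat Q_N$.

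\paragraph{Neural Network Regression}
For $f_\theta(x)=\sum_ra_r\tanh(w_r\cdot x)$ with $\theta=(a_r,w_r)_r$, the first two derivatives in $\theta$ grow at most linearly.
By (b), Corollary \ref{cor:poly} applies with $\alpha=2$ and $m=0$, giving the rate $1/N$.
For deeper $\tanh$ networks it applies with some finite $m$.

\paragraph{Poisson Regression}
Beyond Gaussian noise, let $p_i(\theta)\propto\exp(y_i\,\theta\cdot x_i-e^{\theta\cdot x_i})$.
The score and the Hessian of $\log p_i$ grow exponentially, but $\nabla^2p_i$ is bounded.
Corollary \ref{cor:poly} again gives the rate $1/N$ with a fixed step size.

\section{Discussion}
\label{sec:discuss}

A bounded Fisher score is not needed for VGD to compute the PrO posterior.
The guarantee extends to the discrete algorithm and, for analytic models, to the predictive distribution.

We have not improved the order $1/T+1/N$ itself.
Our bounds concern time averages or the best iterate, and do not cover the last iterate.
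The kernel is fixed, so the median heuristic is not covered, and neither are likelihoods that fail to be $C^2$.
The constants in Theorem \ref{thm:cts} are explicit, but those in Theorems \ref{thm:disc} and \ref{thm:error} may deteriorate rapidly with $n$ and $d$.
Controlling that dependence would be the next step towards a joint analysis of the numerical and statistical errors of the misspecification test.

\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2025)]{banerjee2025}
S.~Banerjee, K.~Balasubramanian and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025. arXiv:2409.08469.

\bibitem[Barbour(1990)]{barbour1990}
A.~D. Barbour. Stein's method for diffusion approximations. \emph{Probability Theory and Related Fields}, 84:297--322, 1990.

\bibitem[Chazal et~al.(2025)]{chazal2025}
C.~Chazal, H.~Kanagawa, Z.~Shen, A.~Korba and C.~J. Oates. A computable measure of suboptimality for entropy-regularised variational objectives. arXiv:2509.10393.

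\bibitem[Chizat(2022)]{chizat2022}
L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Glaeser(1963)]{glaeser1963}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem[Gorham and Mackey(2017)]{gorham2017}
J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.

\bibitem[Korba et~al.(2020)]{korba2020}
A.~Korba, A.~Salim, M.~Arbel, G.~Luise and A.~Gretton. A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}, 2020.

\bibitem[Liu and Wang(2016)]{liu2016}
Qiang Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.

\bibitem[Q.~Liu et~al.(2025)]{source}
Qingyang Liu, M.~A. Fisher, Z.~Shen, X.~Zhao, K.~Tant, A.~Curtis and C.~J. Oates. Detecting model misspecification in Bayesian inverse problems via variational gradient descent. arXiv:2512.01667.

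\bibitem[Z.~Liu et~al.(2026)]{zliu2026}
Z.~Liu, S.~Ghosh, Y.~Lu and T.~Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

\bibitem[McLatchie et~al.(2025)]{mclatchie2025}
Y.~McLatchie, B.-E. Ch\'erief-Abdellatif, D.~T. Frazier and J.~Knoblauch. Predictively oriented posteriors. arXiv:2510.01915.

\bibitem[McLatchie et~al.(2026)]{mclatchie2026}
Y.~McLatchie, L.~Sharrock, D.~T. Frazier and J.~Knoblauch. Gibbs representations of predictively oriented posteriors. arXiv:2610.01818.

\bibitem[Nitanda et~al.(2022)]{nitanda2022}
A.~Nitanda, D.~Wu and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.

\bibitem[Salim et~al.(2022)]{salim2022}
A.~Salim, L.~Sun and P.~Richt\'arik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. \emph{ICML}, 2022.

\bibitem[Shi and Mackey(2023)]{shi2023}
J.~Shi and L.~Mackey. A finite-particle convergence rate for Stein variational gradient descent. \emph{NeurIPS}, 2023.

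\bibitem[Stein and Weiss(1971)]{stein1971}
E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem[Wang and Liu(2019)]{wang2019}
D.~Wang and Qiang Liu. Nonlinear Stein variational gradient descent for learning diversified mixture models. \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}

Appendix \ref{app:prelim} collects two preliminary results. The remaining subsections follow the order of the main text.

\paragraph{Additional Notation}
The letter $C$ denotes a finite constant that may change between occurrences.
It may depend on the model, data, prior, kernel, $\mu_0$, $\alpha$ and $h$, but not on $N$, $T$, $\epsilon$, $\eta$ or $Q$.
The norm $\|\cdot\|_\TV$ is the total variation norm of a signed measure, so Pinsker's inequality reads $\|Q-Q'\|_\TV^2\le2\KLD(Q\|Q')$.
Our Fourier convention is $f(\theta)=\int e^{\mathrm i\omega\cdot\theta}\hat f(\omega)\dd\omega$.
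If $k$ has a spectral density $\rho>0$, a real function of this form belongs to $\cH_k$ whenever
\begin{align}
\|f\|_k^2=\int\frac{|\hat f(\omega)|^2}{\rho(\omega)}\dd\omega<\infty . \label{eq:fourier}
\end{align}

\subsection{Preliminary Results}
\label{app:prelim}

For $\bt=(\theta_1,\dots,\theta_N)$ with empirical distribution $Q_N$, write $v=v_{Q_N}$ and
\[
\bm V(\bt):=(v(\theta_1),\dots,v(\theta_N)),\qquad \cE(\bt):=\cL(Q_N)-Q_N(\log q_0).
\]
The field $\bm V$ is $C^1$ and the energy $\cE$ is $C^2$.
By definition, and by Jensen's inequality applied to $\cL$,
\begin{align}
q_0^{\otimes N}(\bt)=e^{N\cL(Q_N)-N\cE(\bt)},\qquad \mu_0^{\otimes N}(\bt)\le e^{NC_0-N\cE(\bt)}. \label{eq:densities}
\end{align}
Let $w_{0l}:=1/N$ and, for $i\ge1$,
\[
w_{il}:=\frac{p_i(\theta_l)}{\sum_rp_i(\theta_r)},\qquad \xi_{il}:=k(\theta_l,\cdot)s_i(\theta_l)\in\cH_k^d,\qquad \bar\xi_i:=\sum_lw_{il}\xi_{il}.
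\]

\begin{proposition}[Jacobian of the particle system]
\label{prop:jac}
We have $\nabla\bm V=A+B$, where $A$ is block diagonal with blocks $A_j=\nabla v(\theta_j)$, and $B$ has $d\times d$ blocks
\begin{align}
B_{jl}={}&\frac1N\nabla_1^2k(\theta_l,\theta_j)+\sum_{i=0}^nw_{il}\left\{s_i(\theta_l)\nabla_1k(\theta_l,\theta_j)^\top+k(\theta_l,\theta_j)\nabla^2\log p_i(\theta_l)\right\}\nonumber\\
&+\sum_{i=1}^nw_{il}\,(\xi_{il}-\bar\xi_i)(\theta_j)\,s_i(\theta_l)^\top . \label{eq:B}
\end{align}
Moreover,
\begin{align}
\tr A-N\nabla\cE\cdot\bm V=N\,\KGD^2(Q_N), \label{eq:trA}
\end{align}
and under the assumptions of Theorem \ref{thm:cts} we have $\tr B\ge-C_k$.
\end{proposition}

\begin{proof}
In terms of the weights,
\begin{align}
v(\vartheta)=\frac1N\sum_l\nabla_1k(\theta_l,\vartheta)+\sum_{i=0}^n\sum_lw_{il}\,k(\theta_l,\vartheta)s_i(\theta_l). \label{eq:v}
\end{align}
Differentiation in $\vartheta$ gives $A$.
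Differentiation in $\theta_l$ with $\vartheta$ fixed gives \eqref{eq:B}, since $\nabla_{\theta_l}w_{ir}=w_{il}(1_{r=l}-w_{ir})s_i(\theta_l)$ for $i\ge1$.
Next, $\nabla_{\theta_j}\cE=-b_{Q_N}(\theta_j)/N$.
The left side of \eqref{eq:trA} is therefore $NQ_N(\cT_{Q_N}v)$, which equals $N\|v\|_k^2$ by \eqref{eq:kgd}.

Since $\sum_lw_{il}=1$, the first line of \eqref{eq:B} contributes at least $-(n+2)\gamma$ to $\tr B$.
By the reproducing property, the second line contributes
\[
\sum_{i=1}^n\sum_lw_{il}\langle\xi_{il}-\bar\xi_i,\xi_{il}\rangle_k=\sum_{i=1}^n\sum_lw_{il}\|\xi_{il}-\bar\xi_i\|_k^2\ge0 . \qedhere
\]
\end{proof}

\begin{proposition}[Stability of the fixed point]
\label{prop:fixed}
For every distribution $Q$,
\[
\|\Pi_Q-\QP\|_\TV^2\le\frac14\sum_{i=1}^n\frac{\{\Pi_Q(p_i)-Q(p_i)\}^2}{Q(p_i)\,\QP(p_i)} .
\]
\end{proposition}

\begin{proof}
Since $\QP=\Pi_{\QP}$, the function $\log(\mathrm d\Pi_Q/\mathrm d\QP)$ equals the bounded function $U_Q-U_{\QP}$ up to a constant.
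Put $a_i:=\QP(p_i)-Q(p_i)$ and $e_i:=\Pi_Q(p_i)-Q(p_i)$.
Pinsker's inequality gives
\begin{align*}
\|\Pi_Q-\QP\|_\TV^2&\le\KLD(\Pi_Q\|\QP)+\KLD(\QP\|\Pi_Q)\\
&=(\Pi_Q-\QP)(U_Q-U_{\QP})=\sum_{i=1}^n\frac{a_i(e_i-a_i)}{Q(p_i)\,\QP(p_i)} .
\end{align*}
Finally, $a_i(e_i-a_i)\le e_i^2/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cts}}
\label{app:cts}

Following the joint law of the particles is the idea of \citet{banerjee2025}.
The formulation through the Jacobian of the flow and the energy $\cE$ comes from \citet{source}.
We apply it along each path, before taking expectations.

\begin{proof}
\textit{Step 1: A bound up to the explosion time.}
Let $\zeta\in(0,\infty]$ be the lifetime of the maximal solution $\bt^t=\bm F_t(\bt^0)$ of \eqref{eq:ode}, and set $I_t:=\int_0^t\KGD^2(Q_N^r)\dd r$ for $t<\zeta$.
On the open set $\{\zeta>t\}$ the map $\bm F_t$ is injective and $C^1$.
Liouville's formula and Proposition \ref{prop:jac} give
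\[
\log\det\nabla\bm F_t(\bt^0)=\int_0^t(\tr A+\tr B)(\bt^r)\dd r\ge NI_t+N\{\cE(\bt^t)-\cE(\bt^0)\}-C_kt .
\]
By \eqref{eq:densities} and $\cL\ge0$,
\[
e^{NI_t}\mu_0^{\otimes N}(\bt^0)\le e^{NC_0+C_kt}\,q_0^{\otimes N}(\bm F_t(\bt^0))\det\nabla\bm F_t(\bt^0).
\]
Integrate over $\{\zeta>t\}$ and change variables. Since $q_0^{\otimes N}$ is a probability density,
\begin{align}
\E\big[e^{NI_t}1_{\zeta>t}\big]\le e^{NC_0+C_kt}. \label{eq:expmoment}
\end{align}

\textit{Step 2: Explosion has probability zero.}
By \eqref{eq:expmoment} and Tonelli's theorem, almost surely $\int_0^{\min(\zeta,T)}e^{NI_t}\dd t<\infty$ for every integer $T$.
Take such a path and suppose that $\zeta<\infty$.
Since $I_t$ is non-decreasing, $(\zeta-t)e^{NI_t}$ is bounded on $[0,\zeta)$.
Hence $I_{t_m}=O(m)$ for $t_m:=\zeta(1-2^{-m})$, and the Cauchy--Schwarz inequality gives
\[
\int_0^\zeta\KGD(Q_N^t)\dd t\le\sum_{m\ge1}(\zeta2^{-m}I_{t_m})^{1/2}<\infty .
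\]
The speed of particle $j$ is at most
\[
k(\theta_j^t,\theta_j^t)^{1/2}\,\KGD(Q_N^t)\le C(1+\|\theta_j^t\|)\,\KGD(Q_N^t).
\]
By Gr\"onwall's inequality the solution is bounded on $[0,\zeta)$, which contradicts maximality.
So $\zeta=\infty$ almost surely, and \eqref{eq:expmoment} at $t=T$ is \eqref{eq:new}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:disc} and Corollary \ref{cor:poly}}
\label{app:disc}

Expanding the log-determinant of an update is standard for SVGD \citep{korba2020,banerjee2025}, and \citet{salim2022} used an induction to keep the population iterates in a good set.
To obtain estimates that are uniform in $N$, we give $(\R^d)^N$ the norm $\|\bt\|_\infty:=\max_j\|\theta_j\|$, and use the same symbol for the induced operator norm.

\begin{proof}[Proof of Theorem \ref{thm:disc}]
By Bochner's theorem, a translation-invariant $C^2$ kernel has a spectral measure with finite second moment.
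Hence there is $\kappa\ge1$ that bounds $|k|$, $\|\nabla_1k\|$, $\|\nabla_1^2k\|$, $\|k(\theta,\cdot)\|_k$ and $\|\nabla_1k(\theta,\cdot)\|_k$.
In particular, for $v\in\cH_k^d$, both $\|v(\theta)\|$ and the Frobenius norm $\|\nabla v(\theta)\|_{\mathrm F}$ are at most $\kappa\|v\|_k$.

\smallskip
\textit{Step 1: A good set of configurations.}
Choose a Borel function $W\ge0$ with bounded sublevel sets such that
\[
Q_0(e^W)\le e,\qquad (1+\|\theta\|)^\alpha\le C(1+W(\theta)).
\]
If $\alpha>0$, a small multiple of $\|\theta\|^\alpha$ will do.
If $\alpha=0$, take $W(\theta)=\sum_{j\ge1}1_{\|\theta\|>r_j}$, where $r_j\uparrow\infty$ and $Q_0(\|\theta\|>r_j)\le e^{-2j}$.

Let $h:=C_0+3$, let $\mu_0$ be supported in the ball of radius $R_0$, and define
\[
G:=\left\{\bt:\ Q_N(W)\le h,\ \ \|\bt\|_\infty\le R_0+\kappa\sqrt{2h\epsilon T}\right\}.
\]
Let $G^+$ be the set of points within $\|\cdot\|_\infty$-distance $1$ of a point of $G$.
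Put $C_1:=R_0+2+\kappa\sqrt{2h}$ and $M_*:=M(C_1(1+\sqrt{\epsilon T}))$.

\smallskip
\textit{Step 2: Derivative bounds on $G^+$.}
Define
\[
\Lambda(\bt):=1+Q_N\big(\|s_0\|+\|\nabla^2\log q_0\|\big)+\sum_{i=1}^n\sum_lw_{il}\big\{\|s_i(\theta_l)\|^2+\|\nabla^2\log p_i(\theta_l)\|\big\}.
\]
For $i\ge1$, use $\|s_i\|\le1+\|s_i\|^2$ and $(\sum_lw_{il}\|s_i(\theta_l)\|)^2\le\sum_lw_{il}\|s_i(\theta_l)\|^2$ in \eqref{eq:B} and \eqref{eq:v}.
This shows that $\|v\|_k$ and $\sum_l\max_j\|B_{jl}\|$ are at most $C\Lambda(\bt)$.
Also, for $\bm u\in(\R^d)^N$,
\[
\bm u^\top\nabla^2\cE(\bt)\bm u=-\sum_{i=0}^n\sum_lw_{il}\,u_l^\top\nabla^2\log p_i(\theta_l)u_l-\sum_{i=1}^n\operatorname{Var}_{l\sim w_i}\big(s_i(\theta_l)\cdot u_l\big)\le\Lambda(\bt)\|\bm u\|_\infty^2 .
\]

To bound $\Lambda$ we use a local form of the inequality of \citet{glaeser1963}.
Fix $i\ge1$ and $\theta$, and let $L$ be the supremum of $\|\nabla^2p_i\|$ over the unit ball centred at $\theta$.
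Positivity of $p_i$ and Taylor's theorem give $0\le p_i(\theta)-r\|\nabla p_i(\theta)\|+Lr^2/2$ for $0<r\le1$.
The choice $r^2=p_i(\theta)/(p_i(\theta)+L)$ yields, at the point $\theta$,
\begin{align}
p_i\|s_i\|^2\le\tfrac94(\bar p_i+L),\qquad p_i\|\nabla^2\log p_i\|\le\|\nabla^2p_i\|+p_i\|s_i\|^2\le\tfrac{13}4(\bar p_i+L). \label{eq:glaeser}
\end{align}

Now let $\bt\in G$ and $\|\bt'-\bt\|_\infty\le1$.
At least half of the $\theta_l$ lie in the bounded set $\{W\le2h\}$.
Since $p_i$ is positive and continuous, $\frac1N\sum_lp_i(\theta_l')\ge1/C$, so the weights at $\bt'$ satisfy $w_{il}\le Cp_i(\theta_l')/N$ for $i\ge1$.
By \eqref{eq:glaeser},
\[
\Lambda(\bt')\le\frac CN\sum_l\Big(1+\sup_{\|\vartheta-\theta_l\|\le2}H(\vartheta)\Big)\le\frac{CM_*}N\sum_l(3+\|\theta_l\|)^\alpha\le CM_* .
\]
Consequently there is $\lambda=CM_*\ge\kappa^2$ such that, on $G^+$,
\begin{align}
\kappa\|v\|_k\le\lambda,\qquad\sum_l\max_j\|B_{jl}\|\le\lambda,\qquad\kappa^2\,\bm u^\top\nabla^2\cE\,\bm u\le\lambda\|\bm u\|_\infty^2 . \label{eq:lambda}
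\end{align}
In particular, $\|\bm V\|_\infty$, $\|A\|_\infty$ and $\|B\|_\infty$ are at most $\lambda$ there.
Choose $c$ in \eqref{eq:step} small enough that
\[
\epsilon\lambda\le\tfrac14,\qquad2d\epsilon\lambda T\le N .
\]

\smallskip
\textit{Step 3: One iteration.}
Let $\bm F:=\mathrm{Id}+\epsilon\bm V$.
Suppose that $\bt,\bt'\in G$ have the same image.
Then $\|\bt-\bt'\|_\infty\le2\epsilon\lambda\le\frac12$, so the segment joining them lies in $G^+$, where $\|\epsilon\nabla\bm V\|_\infty\le\frac12$.
It follows that $\|\bt-\bt'\|_\infty\le\frac12\|\bt-\bt'\|_\infty$.
Thus $\bm F$ is injective on $G$.

Fix $\bt\in G$.
Each of the $d$ columns of $B$ in block column $l$ has $\|\cdot\|_\infty$-norm at most $\max_j\|B_{jl}\|$.
Therefore $|\tr(XB)|\le d\lambda\|X\|_\infty$ for every matrix $X$.
For $r\in[0,1]$ we have $\|\epsilon A+r\epsilon B\|_\infty\le\frac12$, so $I+\epsilon A+r\epsilon B$ has positive determinant and an inverse of norm at most $2$.
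Jacobi's formula gives
\[
\log\det\nabla\bm F-\log\det(I+\epsilon A)=\epsilon\int_0^1\tr\big\{(I+\epsilon A+r\epsilon B)^{-1}B\big\}\dd r\ge-2d\epsilon\lambda .
\]
When $\|X\|_{\mathrm F}\le\frac12$, the power series of the logarithm gives $\log\det(I+X)\ge\tr X-\|X\|_{\mathrm F}^2$.
Applying this to each $\epsilon A_j$,
\[
\log\det(I+\epsilon A)\ge\epsilon\tr A-N\epsilon^2\kappa^2\|v\|_k^2 .
\]
The segment from $\bt$ to $\bm F(\bt)$ lies in $G^+$, and $\|\bm V\|_\infty\le\kappa\|v\|_k$, so \eqref{eq:lambda} gives
\[
\cE(\bm F(\bt))-\cE(\bt)\le\epsilon\nabla\cE\cdot\bm V+\tfrac12\epsilon^2\lambda\|v\|_k^2 .
\]
Combine these three estimates with \eqref{eq:trA}.
Since $\epsilon\kappa^2+\epsilon\lambda/2\le\frac12$, for all $\bt\in G$ we obtain
\begin{align}
\log\det\nabla\bm F(\bt)\ge\frac{N\epsilon}2\KGD^2(Q_N)+N\{\cE(\bm F(\bt))-\cE(\bt)\}-\frac NT . \label{eq:onestep}
\end{align}

\smallskip
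\textit{Step 4: The iterates stay in $G$.}
For $0\le t\le T$, let $\Omega_t$ be the Borel set of $\bt^0$ for which $\bt^0,\dots,\bt^{t-1}\in G$, with $\Omega_0$ the whole space.
Set
\[
Y_t:=\frac\epsilon2\sum_{r<t}\KGD^2(Q_N^r)+\cL(Q_N^t)+Q_N^t(W).
\]
The $t$-fold composition $\bm F^t$ is $C^1$ everywhere and injective on $\Omega_t$.
Summing \eqref{eq:onestep} and using \eqref{eq:densities}, on $\Omega_t$ we have
\[
e^{NY_t}\mu_0^{\otimes N}(\bt^0)\le e^{N(C_0+1)}\,(q_0e^W)^{\otimes N}(\bm F^t(\bt^0))\,\det\nabla\bm F^t(\bt^0).
\]
The area formula and $Q_0(e^W)\le e$ give $\E[e^{NY_t}1_{\Omega_t}]\le e^{N(C_0+2)}=e^{N(h-1)}$.
Hence $\Omega_t\cap\{Y_t>h\}$ has probability at most $e^{-N}$.

If $Y_t\le h$, then $Q_N^t(W)\le h$ and, by the Cauchy--Schwarz inequality,
\[
\|\bt^t\|_\infty\le R_0+\epsilon\kappa\sum_{r<t}\KGD(Q_N^r)\le R_0+\kappa\sqrt{2h\epsilon T},
\]
so $\bt^t\in G$.
Outside the union of the $T+1$ exceptional events, induction on $t$ therefore gives
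\begin{align}
\max_{0\le t\le T}Y_t\le h . \label{eq:Y}
\end{align}
The three terms of $Y_t$ are non-negative, so both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For $T=N$ and $\epsilon_0\le1$ we have $M_*\le CN^{m/(m+2)}$, so \eqref{eq:step} holds when $\epsilon_0$ is small.
Since $\epsilon T=\epsilon_0N^{2/(m+2)}$, Theorem \ref{thm:disc} gives the rate, with a constant depending on $\epsilon_0$.

By \eqref{eq:Y} and the Borel--Cantelli lemma, almost surely $\KGD(\hat Q_N)\to0$ and $\hat Q_N(W)\le h$ for all large $N$.
On this event $(\hat Q_N)$ is tight.
Consider a subsequence with weak limit $Q$, along which $\hat Q_N(p_i)\to Q(p_i)>0$ for $i\ge1$.

Let $u$ be a real vector field with $\hat u\in C_c^\infty$.
Then $u$ is a Schwartz function, and $u\in\cH_k^d$ by \eqref{eq:fourier}.
The functions $s_0$ and $\nabla p_i$ grow at most polynomially, so $\cT_{\hat Q_N}u$ converges uniformly to the bounded continuous function $\cT_Qu$.
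By \eqref{eq:kgd}, $Q(\cT_Qu)=0$.
Such fields are dense in the Schwartz space, on which $u\mapsto Q(\cT_Qu)$ is continuous.
The identity thus holds for $u\in C_c^\infty$ and, by mollification, for $u\in C_c^1$.

Taking $u=\varphi/\pi_Q$ gives $\int(\nabla\cdot\varphi)\,\pi_Q^{-1}\dd Q=0$ for all vector fields $\varphi\in C_c^\infty$.
The measure $\pi_Q^{-1}Q$ therefore has zero distributional gradient and is a multiple of Lebesgue measure.
So $Q=\Pi_Q$, and Proposition \ref{prop:fixed} gives $Q=\QP$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error} and Corollary \ref{cor:rate}}
\label{app:error}

We first solve a Stein equation for $\Pi_Q$ by the semigroup method of \citet{barbour1990}.
The solution need not lie in $\cH_k^d$, so we replace its tail by an inward-pointing field that does, and retain only an inequality.
The use of such fields to control tails for the inverse multiquadric kernel is due to \citet{gorham2017}.

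\begin{proposition}[Functions in the inverse multiquadric space]
\label{prop:imq}
Let $k$ be the kernel of Theorem \ref{thm:error}.
\begin{enumerate}
\item[(a)] If $f$ is holomorphic on $\cS$, real on $\R^d$, and $K:=\sup_{\|y\|<1}\|f(\cdot+\mathrm iy)\|_{L^2}<\infty$, then $f\in\cH_k$ and $\|f\|_k\le CK$.
\item[(b)] For $R\ge1$, the field
\[
\psi_R(\theta):=\int_0^{R^{-2}}\theta e^{-t\|\theta\|^2}\dd t=\frac{1-e^{-\|\theta\|^2/R^2}}{\|\theta\|^2}\,\theta
\]
lies in $\cH_k^d$, with $\|\psi_R\|_k\le C$ uniformly in $R$, and $\nabla\cdot\psi_R\le d\min(R^{-2},\|\theta\|^{-2})$.
The components of $\psi_1$ belong to $\cA$.
\end{enumerate}
\end{proposition}

\begin{proof}
The identity $(1+r^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-tr^2}\dd t$ shows that $k$ has spectral density
\[
\rho(\omega)\propto\int_0^\infty t^{-(d+1)/2}e^{-t-\|\omega\|^2/(4t)}\dd t .
\]
For $0<\|\omega\|\le1$, restricting to $t\in[\|\omega\|^2,2\|\omega\|^2]$ gives $\rho(\omega)\ge\|\omega\|^{1-d}/C$.
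For $\|\omega\|\ge1$, restricting to $t\in[\|\omega\|/2,\|\omega\|/2+1]$ gives $\rho(\omega)\ge\|\omega\|^{-(d+1)/2}e^{-\|\omega\|}/C$.
Hence
\begin{align}
1/\rho(\omega)\le C\min(1,\|\omega\|^{d-1})\,e^{3\|\omega\|/2}. \label{eq:rho}
\end{align}

(a) The Paley--Wiener theorem for tubes \citep[Chapter III, Theorem 2.3]{stein1971} states that such an $f$ has the form $f(z)=\int e^{\mathrm i\omega\cdot z}\hat f(\omega)\dd\omega$, with $(2\pi)^d\int|\hat f(\omega)|^2e^{-2y\cdot\omega}\dd\omega\le K^2$ for all $\|y\|<1$.
Choose finitely many $y$ of norm $7/8$ such that $\max_y(-2y\cdot\omega)\ge3\|\omega\|/2$ for all $\omega$.
Summing over them, and using \eqref{eq:fourier} and \eqref{eq:rho}, proves the claim.

(b) The Fourier transform of $\theta e^{-t\|\theta\|^2}$ has norm $Ct^{-d/2-1}\|\omega\|e^{-\|\omega\|^2/(4t)}$.
For $t\le1$, \eqref{eq:rho} and the substitution $\omega=\sqrt t\,\omega'$ give
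\[
\big\|\theta e^{-t\|\theta\|^2}\big\|_k^2\le Ct^{-d-2}\int\|\omega\|^{d+1}e^{-\|\omega\|^2/(2t)+3\|\omega\|/2}\dd\omega\le Ct^{-3/2}.
\]
Since $t^{-3/4}$ is integrable on $(0,1)$, the integral defining $\psi_R$ converges in $\cH_k^d$ and has norm at most $C$.
The divergence bound follows from $\nabla\cdot(\theta e^{-t\|\theta\|^2})\le de^{-t\|\theta\|^2}$.
Finally, $z\int_0^1e^{-tz\cdot z}\dd t$ is an entire extension of $\psi_1$, and at $z=x+\mathrm iy\in\cS$ its norm is at most $e(1+\|x\|)\min(1,\|x\|^{-2})\le2e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $\cL(Q)\le h$ and write $U=U_Q$.
Then $Q(p_i)\ge e^{-h}\bar p_i$, so $\|U\|_\cA\le C$.
By Cauchy's estimates, each derivative of a function in $\cA$ is bounded on $\R^d$ by a constant times its $\cA$-norm.
Fix $g$ with $\|g\|_\cA\le1$, and put $\bar g:=g-\Pi_Q(g)$.
Let $\sigma>0$ be the smallest eigenvalue of $\Sigma_0^{-1}$.

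\smallskip
\textit{Step 1: Solving the Stein equation.}
The function $f:=e^U\bar g$ satisfies $\|f\|_\cA\le C$ and $Q_0(f)=0$.
With $Z\sim Q_0$, let $f_t(\theta):=\E f(e^{-t}\theta+\sqrt{1-e^{-2t}}Z)$.
This is the Ornstein--Uhlenbeck semigroup, so
\[
\partial_tf_t=\nabla\cdot(\Sigma_0\nabla f_t)+s_0\cdot\Sigma_0\nabla f_t,\qquad f_0=f,\qquad\lim_{t\to\infty}f_t(\theta)=0 .
\]
Define $u:=-e^{-U}\int_0^\infty\Sigma_0\nabla f_t\dd t$.
Since $\|\nabla f_t\|+\|\nabla^2f_t\|\le Ce^{-t}$, we may differentiate under the integral:
\[
\cT_Qu=e^{-U}\{\nabla\cdot(e^Uu)+s_0\cdot e^Uu\}=-e^{-U}\int_0^\infty\partial_tf_t\dd t=\bar g .
\]
Gaussian integration by parts gives
\[
\Sigma_0\nabla f_t(\theta)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\E\big[Zf(e^{-t}\theta+\sqrt{1-e^{-2t}}Z)\big].
\]
The expectation extends holomorphically to $\cS$, where it is bounded by $C$, and the prefactor is integrable on $(0,\infty)$.
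Each component of $u$ therefore has $\cA$-norm at most $C$.

\smallskip
\textit{Step 2: Replacing the tail.}
Define
\[
\chi(z):=\Big(1+\eta\sum_{a=1}^d\cosh z_a\Big)^{-1}.
\]
For $z=x+\mathrm iy\in\cS$ we have $\operatorname{Re}\cosh z_a=\cosh x_a\cos y_a\ge\frac12\cosh x_a$.
So $\chi$ is holomorphic on $\cS$ and $|\chi(x+\mathrm iy)|\le2\chi(x)$.
On $\R^d$ we have $\chi(x)\le\min(1,2\eta^{-1}e^{-\max_a|x_a|})$ and $|\sinh|\le\cosh$, whence
\begin{align}
\|\chi\|_{L^2}\le C\log^{d/2}(e/\eta),\qquad\|\nabla\chi(x)\|\le1-\chi(x)\le\eta\sum_a\cosh x_a . \label{eq:chi}
\end{align}
Write $\psi=\psi_1$, let $K:=2(2+\sup_{\R^d}\|u\|)/\sigma\le C$, and set
\[
v:=\chi u-K(1-\chi)\psi=\chi(u+K\psi)-K\psi .
\]
Apply Proposition \ref{prop:imq}(a) to the components of $\chi(u+K\psi)$, and part (b) to $\psi$.
This gives $v\in\cH_k^d$ and
\begin{align}
\|v\|_k\le C\log^{d/2}(e/\eta). \label{eq:vnorm}
\end{align}

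By the product rule, $\cT_Qv=\chi\bar g-K(1-\chi)\cT_Q\psi+\nabla\chi\cdot(u+K\psi)$.
Using \eqref{eq:chi},
\begin{align}
\cT_Qv-\bar g\ge(1-\chi)\big\{K(-\cT_Q\psi-\|\psi\|)-|\bar g|-\|u\|\big\}. \label{eq:super}
\end{align}
For $\theta\ne0$,
\[
-\cT_Q\psi(\theta)-\|\psi(\theta)\|\ge\sigma(1-e^{-\|\theta\|^2})-\frac{1+\|\nabla U(\theta)\|}{\|\theta\|}-\frac d{\|\theta\|^2}.
\]
This is at least $\sigma/2$ outside a ball whose radius does not depend on $Q$, $g$ or $\eta$.
There the right side of \eqref{eq:super} is non-negative, by the choice of $K$.
Inside the ball, the expression in braces is at least $-C$, and $1-\chi\le C\eta$.
Hence $\cT_Qv\ge\bar g-C\eta$ on all of $\R^d$.

\smallskip
\textit{Step 3: Passing from $\Pi_Q$ to $\QP$.}
Integrate the last inequality against $Q$, and use \eqref{eq:kgd} and \eqref{eq:vnorm}.
Since the argument applies equally to $-g$,
\[
D(Q,\Pi_Q)\le C\big\{\eta+\log^{d/2}(e/\eta)\,\KGD(Q)\big\}.
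\]
Because $p_i\in\cA$ and $Q(p_i)\ge e^{-h}\bar p_i$, Proposition \ref{prop:fixed} yields
\[
D(\Pi_Q,\QP)\le\|\Pi_Q-\QP\|_\TV\le C\,D(Q,\Pi_Q).
\]
The triangle inequality proves \eqref{eq:error}.

\smallskip
\textit{Step 4: Removing the restriction on $\cL(Q)$.}
Suppose that $\theta\cdot s_i(\theta)\le\Gamma$ for $i=1,\dots,n$, where $\Gamma\ge0$, and let $Q$ be any finitely supported distribution.
Then $s_i\cdot\psi_R\le\Gamma/R^2$, so
\begin{align*}
-C\,\KGD(Q)\le Q(\cT_Q\psi_R)&=Q(\nabla\cdot\psi_R)+Q(s_0\cdot\psi_R)+\sum_{i=1}^n\frac{Q(p_i\,s_i\cdot\psi_R)}{Q(p_i)}\\
&\le\frac{d+n\Gamma}{R^2}-\sigma(1-e^{-1})\,Q(\|\theta\|>R).
\end{align*}
We can thus fix $R\ge1$ and $\delta>0$ such that $\KGD(Q)\le\delta$ implies $Q(\|\theta\|\le R)\ge\frac12$.
In that case $Q(p_i)\ge\frac12\min_{\|\theta\|\le R}p_i(\theta)$, so $\cL(Q)$ is at most a fixed constant and Steps 1--3 apply.
If instead $\KGD(Q)>\delta$, then \eqref{eq:error} holds with $C=2/\delta$, since $D\le2$.
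\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
(a) Cauchy's estimates bound $\nabla^2p_i$ for $i\ge1$, and $s_0$ is linear, so $M$ is bounded when $\alpha=2$.
Theorem \ref{thm:disc} therefore applies with $T=N$ and any sufficiently small fixed $\epsilon$.
On its event, apply Theorem \ref{thm:error} to each iterate with $h=C_0+3$ and $\eta=1/N$.
Squaring and averaging gives the first bound, with a constant depending on $\epsilon$.
The second follows because $\KGD^2(\hat Q_N)$ is at most the average.

(b) Theorem \ref{thm:cts} applies, since $k$ is translation-invariant and $\Delta\log q_0$ is constant.
Apply the last assertion of Theorem \ref{thm:error} with $\eta=1/N$, square, average over time, and use \eqref{eq:new} with Jensen's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}
\label{app:reg}

\begin{proof}
Let $\phi$ be the density of $\mathcal N(0,\Sigma)$, so that $p_i(\theta)=\phi(y_i-f(\theta))$.

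(a) The function $\log p_i$ is a concave quadratic.
Its Laplacian is constant, and concavity gives $\theta\cdot s_i(\theta)\le\log p_i(\theta)-\log p_i(0)\le\log\{\bar p_i/p_i(0)\}$.

(b) This is the chain rule, since $\nabla\phi$ and $\nabla^2\phi$ are bounded.

(c) Write $f(z)=a(z)+\mathrm ib(z)$ with $a$ and $b$ real.
For each $y$, the function $z\mapsto\phi(y-f(z))$ is holomorphic on $\cS$, and
\[
|\phi(y-f(z))|=e^{b(z)^\top\Sigma^{-1}b(z)/2}\,\phi(y-a(z))\le C\phi(y-a(z)).
\]
Taking $y=y_i$ gives $p_i\in\cA$.
For a real measurable $\varphi$ with $|\varphi|\le1$, put $g_\varphi(z):=\int\varphi(y)\phi(y-f(z))\dd y$.
The integrand is dominated locally uniformly in $z$, so $g_\varphi$ is holomorphic, and $\|g_\varphi\|_\cA\le C$.
Therefore
\[
\|P_Q(\cdot|x_i)-P_{Q'}(\cdot|x_i)\|_\TV=\sup_{|\varphi|\le1}|Q(g_\varphi)-Q'(g_\varphi)|\le C\,D(Q,Q'). \qedhere
\]
\end{proof}

\end{document}
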